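# A smoothed learning algorithm for adaptive MDPs: the convex multichain case

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finite average-reward Markov decision processes whose transition matrix is fixed, unknown, and must be learned along one trajectory. The chain structure is arbitrary, so actions may be irreversible. The class of possible matrices is assumed to be compact and convex, with a common pattern of positive entries.

We prove that any Lipschitz target for the average reward that can be approached on each finite subclass can be reached on the whole class, at horizon $T$, with error $O((\log T/T)^{1/3})$. The exponent $1/3$ is optimal. It follows that the long-run minimax value can be computed to any accuracy when the class is a polytope and the data are rational.

Convexity and the common pattern are both needed. No algorithm approximates the value for unions of two rational polytopes with a common pattern, or for single rational polytopes with varying pattern.

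**Keywords:** adaptive Markov decision processes, multichain models, minimax learning, vanishing discount, domino problem.

## 1 Introduction and notation

Iki, Horiguchi, Yasuda and Kurano [8] constructed a sequence of nearly average-optimal adaptive policies for regularly communicating Markov decision processes (MDPs). Their policies learn the pattern of the transitions and use a vanishing discount. In their model there is one closed communicating class, so every mistake can be repaired.

In a general multichain model this is false even when the pattern is known. The controller must decide which part of the state space to leave, and what to learn before leaving it. Optimality for every possible matrix is then usually out of reach. We ask which guarantees are attainable, how long it takes to attain them, and whether they can be computed.

For compact convex classes with a common pattern, we show that attainability of a Lipschitz target is decided by the finite subclasses (Theorem 3.1). An attainable target is reached at rate $T^{-1/3}$, up to a logarithm, and the vanishing discount method converges at the corresponding rate (Corollary 3.1). For rational polytopes the minimax value is therefore computable (Corollary 3.2). Computability and the finite-subclass criterion both fail for unions of two polytopes (Theorem 4.1).

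Our hypotheses do not contain those of [8], where the pattern is unknown. Theorem 4.1 also shows that computability is lost if arbitrary chain structure and an unknown pattern are allowed together.

For communicating MDPs, regret bounds are given in [9]. Wang and Si [19] identify the minimax average reward when sublinear regret is possible, in particular under weak communication. The closest work without such an assumption concerns *finite* classes with parity objectives. Approximation algorithms for these are due to Raskin and Sankur [13], Chatterjee et al. [6], and Bordais and Raskin [4]. Their bounds depend on the number of matrices and on their numerical description, and do not pass to a continuum. For a parameter with a given prior, see [1]. For discounted problems, exact comparison of the minimax value with a threshold is undecidable [20], although truncating the horizon approximates that value.

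Our proofs use end components [7], the sequence form of a strategy [16], and two ideas from statistical decision theory [11]: invariant averaging and simulation of a Gaussian experiment. Section 4 borrows the long code from [2]. Its comparison of digit depths is modelled on proofs of relative property (T), as in [14]. Deducing a failure of finite approximation from undecidability follows the scheme of [5].

We now fix the model. The state space is $S=\{1,\dots,N\}$, the action sets $A(i)$ are finite, and the rewards $r(i,a)\in[0,1]$ are known. Let $\mathcal Q$ be the set of transition matrices $q=(q_{ij}(a))$. We write $\|q\|=\max_{i,a}\sum_j|q_{ij}(a)|$, and $|\cdot|$ for the Euclidean norm. The *pattern* of $q$ is the set $\{(i,a,j):q_{ij}(a)>0\}$.

Policies may be randomized and history-dependent. The state and action at time $t$ are $X_t$ and $\Delta_t$, and $X_0=i_0$ is fixed. Put
$$\psi_T(q|\pi)=\frac1T E_{\pi,q}\sum_{t<T}r(X_t,\Delta_t),\qquad \psi(q|\pi)=\liminf_{T\to\infty}\psi_T(q|\pi),\qquad \psi(q)=\sup_\pi\psi(q|\pi).$$
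We write $\psi(i,q|\pi)$ when the initial state is $i$. The normalized $(1-\tau)$-discounted reward is
$$\psi^\tau(q|\pi)=\tau E_{\pi,q}\sum_{t\ge0}(1-\tau)^tr(X_t,\Delta_t)=\sum_{T\ge1}w_T\,\psi_T(q|\pi),\tag{1.1}$$
where $w_T=\tau^2T(1-\tau)^{T-1}$. Note that $\sum w_T=1$ and $\sum w_T/T=\tau$.

For a class $D\subset\mathcal Q$ and a bounded *target* $b:D\to\mathbb R$, the minimax loss is
$$\ell(b)=\inf_\pi\sup_{q\in D}\{b(q)-\psi(q|\pi)\}.\tag{1.2}$$
Define $\ell_T(b)$ and $\ell^\tau(b)$ in the same way from $\psi_T$ and $\psi^\tau$. Thus $\ell(\psi)$ is the minimax regret per stage, and $-\ell(0)$ is the best guaranteed average reward.

**Condition (∗).** The class $D$ is compact and convex, has more than one point, and all its members have the same pattern.

The following facts are standard.

**Lemma 1.1** ([12, 9]).

(i) *Every $q$ has a deterministic stationary policy that is average-optimal from all states.*

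(ii) *Suppose each state can be reached from each other state in expected time at most $B$. Then the optimal average reward is a constant $g$, and there is $u:S\to[0,B]$ with $r(i,a)+\sum_jq_{ij}(a)u(j)\le g+u(i)$ for all $(i,a)$.*

Section 2 reduces policies to plans for leaving end components. Section 3 gives the learning algorithm and the main theorem. Section 4 treats classes that violate (∗). Section 5 gives an example with loss of order at least $T^{-1/3}$.

## 2 Preliminary lemmas

In Sections 2 and 3, $D$ satisfies (∗) and $b$ is $L$-Lipschitz for $\|\cdot\|$. Let $p>0$ be the least positive entry of a member of $D$. Put
$$B=Np^{-N},\qquad V=\operatorname{span}(D-D),\qquad k=\dim V.$$
If a set is accessible from every state under a deterministic stationary policy, its expected hitting time is at most $B$.

**Lemma 2.1.** *For a deterministic stationary policy $f$, a state $i$ and $q,q'\in D$,*
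$$\Big|E_{f,q}\Big(\sum_{t<T}r(X_t,\Delta_t)\,\Big|\,X_0=i\Big)-T\psi(i,q|f)\Big|\le2B,\qquad|\psi(i,q|f)-\psi(i,q'|f)|\le2B\|q-q'\|.$$
*In particular, $\psi$ is $2B$-Lipschitz on $D$.*

*Proof.* Let $P,P'$ be the two Markov matrices and $g,g'$ their average rewards. They have the same recurrent classes. Choose one state in each class, and let $\theta$ be the hitting time of the chosen set.

Under $P$, put $u(i)=E_i\sum_{t<\theta}(r-g)(X_t)$. Then $|u|\le B$, $Pg=g$ and $g+u=r+Pu$; at the chosen states the last equation is the cycle formula for $g$. Summation gives the first bound.

On a recurrent class with $P'$-stationary law $\mu'$, we have $g'-g=\mu'(P'-P)u$. This is at most $B\|q-q'\|$ in absolute value. The two chains can be coupled to agree up to $\theta$, except with probability $B\|q-q'\|$. The second bound follows. ∎

An *end component* is a nonempty set of state-action pairs under which its states form a closed, strongly connected set. This notion depends only on the pattern. The maximal end components have disjoint state sets. These sets, together with the singletons formed by the remaining states, are the *blocks*.

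A pair is *internal* if it lies in an end component, and is an *exit* otherwise. If $i$ lies in a maximal end component, let $g(i,q)$ be the optimal average reward of the model restricted to that component. Otherwise put $g(i,q)=0$. By Lemma 2.1 for the restricted model, $g(i,\cdot)$ is $2B$-Lipschitz.

Under every policy and every $q\in D$, the total number $J$ of uses of exits satisfies
$$P(J\ge lN)\le(1-p^N)^l,\qquad EJ\le B.\tag{2.1}$$
To see this, suppose that each block of some nonempty family had an exit with all successors in the family. Choose one such exit per block. A closed strongly connected part of the resulting graph on blocks would give an end component containing an exit, which is impossible. Hence the blocks can be ordered so that every exit has a successor in an earlier block. Each use of an exit descends in this order with probability at least $p$, and $N$ consecutive descents cannot occur. This proves (2.1).

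We next introduce a reduced process that records only the exits. A *node* is a sequence
$$h=(i_0,e_1,i_1,\dots,e_l,i_l),$$
where $e_j$ is an exit of the block of $i_{j-1}$ and $i_j$ is a possible successor of $e_j$. Let $p_h(q)$ be the product of these $l$ transition probabilities. Let $q|_h$ consist of the rows of $q$ at the internal pairs of the blocks visited by $h$.

The *options* at $h$ are the exits of the block of $i_l$ and a stop symbol $*$. Stopping pays $g_h(q)=g(i_l,q)$. Let $Y$ be the compact convex set of arrays $y=(y_{h,o})$ with entries in $[0,1]$ such that
$$\sum_oy_{(i_0),o}=1,\qquad\sum_oy_{(h,e,j),o}=y_{h,e}.\tag{2.2}$$
Such an array describes the strategy that chooses $o$ at $h$ with probability proportional to $y_{h,o}$. Its expected payoff is
$$U(y,q)=\sum_hy_{h,*}\,p_h(q)\,g_h(q).$$
The bound (2.1) also holds in the reduced process. Hence the series converges uniformly on $Y\times D$, and $U$ is affine and continuous in $y$. Coupling the outcomes of the exits gives
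$$|U(y,q)-U(y,q')|\le3B\|q-q'\|.\tag{2.3}$$

A *plan* is a map $y:D\to Y$ such that $y_{h,o}(q)$ depends only on $q|_h$. No measurability is required. The plan *attains* $b$ if $U(y(q),q)\ge b(q)$ for all $q\in D$. A plan describes a controller who is told the exact internal rows of each block on entering it.

**Lemma 2.2.** *For every policy $\pi$ and horizon $T$, there is a plan with polynomial coordinates that attains $\psi_T(\cdot|\pi)-3B^2/T$.*

*Proof.* Let $h_t$ be the node formed by the exits used before time $t$ and their outcomes. Put
$$y^t_{h,*}(q)=\frac{P_{\pi,q}(h_t=h)}{p_h(q)},\qquad y^t_{h,e}(q)=\frac{P_{\pi,q}(h_t\text{ begins with }(h,e))}{p_h(q)}.$$
Expand the numerators over histories, cutting each history in the second numerator at the action $e$. Every term is $p_h(q)$ times a product of action probabilities and entries of $q|_h$. The equations (2.2) hold by additivity of probability. So $y^t$ is a polynomial plan, and $U(y^t(q),q)=E_{\pi,q}\,g(X_t,q)$.

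Take the function $u$ of Lemma 1.1(ii) on each maximal end component, and $u=0$ elsewhere. Then
$$r(i,a)\le g(i,q)+u(i)-\sum_jq_{ij}(a)u(j)+(B+1)\,1\{(i,a)\text{ is an exit}\}.$$
Summing along the trajectory and using (2.1), we get
$$T\psi_T(q|\pi)\le\sum_{t<T}U(y^t(q),q)+3B^2.$$
The plan $T^{-1}\sum_{t<T}y^t$ has the required property. ∎

The next lemma uses Banach's theorem: Lebesgue measure on $\mathbb R^k$ has a finitely additive, translation-invariant extension to all subsets [18].

**Lemma 2.3.** *Suppose that for every finite $F\subset D$ and $\varepsilon>0$, some plan satisfies $U(y(q),q)\ge b(q)-\varepsilon$ on $F$. Then for every $\varepsilon>0$ there is a continuous plan that attains $b-\varepsilon$.*

*Proof.* The plans form a closed subset of the compact space $Y^D$. By the finite intersection property, some plan $y$ attains $b$.

Let $m$ be a Banach extension of volume on the affine hull of $D$. Fix $\sigma\in(0,1)$ and put $D_q=(1-\sigma)q+\sigma D$. These sets are translates of one another, and they lie in $D$ by convexity. Define, coordinate by coordinate,
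$$\tilde y(q)=\frac1{m(D_q)}\int_{D_q}y\,dm.$$
Each equation in (2.2) has finitely many terms, so $\tilde y(q)\in Y$.

If $q|_h=q'|_h$, translation by $(1-\sigma)(q'-q)$ carries $D_q$ to $D_{q'}$ and preserves $y_{h,o}$. Hence $\tilde y$ is a plan. It is continuous because
$$|\tilde y_{h,o}(q)-\tilde y_{h,o}(q')|\le \operatorname{vol}(D_q\triangle D_{q'})/\operatorname{vol}(D_q).$$

The integral commutes with uniform limits. Therefore $U(\tilde y(q),q)$ is the average of $U(y(q'),q)$ over $q'\in D_q$. There $\|q'-q\|\le2\sigma$, so (2.3) gives $U(y(q'),q)\ge b(q)-(6B+2L)\sigma$. Take $\sigma$ small. ∎

The continuous plan may vary very rapidly, so substituting an estimate of $q$ into it gives no useful bound. We shall instead control the whole distribution of the estimate.

**Lemma 2.4.** *Let $Z_1,Z_1',\dots,Z_n,Z_n'$ be i.i.d. in $[-K,K]$ with mean $a$. Let $\epsilon_1,\dots,\epsilon_n$ be fair signs and $W$ a standard normal variable, all independent of each other and of the samples. The law of*
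$$\frac1n\sum_{t=1}^n\Big(Z_t+\epsilon_t\sqrt{2K^2-(Z_t-Z_t')^2/2}\Big)+K\sqrt{2/n}\;W\tag{2.4}$$
*is within $C_0/\sqrt n$ of $\mathcal N(a,4K^2/n)$ in total variation, where $C_0$ is an absolute constant.*

*Proof.* Since $E(Z_t-Z_t')^2/2=\operatorname{Var}Z_t$, each summand has mean $a$ and variance exactly $2K^2$. Its standardized version $\xi_t$ satisfies $|\xi_t|\le3$.

For a Borel set $G$, the function $\varphi(x)=P(x+W\in G)$ has third derivative bounded by an absolute constant. In $E\varphi(n^{-1/2}\sum\xi_t)$, replace the $\xi_t$ one at a time by standard normal variables, as in Lindeberg's method. The first two moments agree, so by Taylor's formula each replacement costs $O(n^{-3/2})$, uniformly in $G$. ∎

## 3 The smoothed learning algorithm

Choose $c\in D$ and $\varrho>0$ such that $c+v\in D$ whenever $v\in V$ and $|v|\le\varrho$. Let $V_h$ be the orthogonal complement in $V$ of $\{v\in V:v|_h=0\}$, and let $P_h$ be the orthogonal projection onto $V_h$. For $q\in D$, the vectors $q|_h$ and $P_h(q-c)$ determine each other.

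If $h^-$ is the parent of $h$, then $V_{h^-}\subset V_h$. At the root we put $V_{h^-}=\{0\}$. Fix an orthonormal basis $\mathcal B_h$ of $V_h\ominus V_{h^-}$. For each $v\in\mathcal B_h$, fix an affine function $\alpha_{h,v}$ such that
$$\alpha_{h,v}(q|_h)=\langle v,q-c\rangle\qquad(q\in D).$$
We let these choices depend only on the sets of blocks visited by $h$ and $h^-$. There are then finitely many such functions. Let $K>0$ bound their absolute values on all stochastic matrices.

Let $y$ be a continuous plan. If $v=P_h(q-c)$ with $q\in D$ and $\sum_oy_{h,o}(q)>0$, put
$$\kappa_h(o|v)=y_{h,o}(q)\Big/\sum_{o'}y_{h,o'}(q).$$
For all other $v\in V_h$, put $\kappa_h(*|v)=1$. The numerator and denominator are continuous functions on the compact set $P_h(D-c)$, so $\kappa_h$ is Borel. For $n\ge2$ put
$$s=2K/\sqrt n,\qquad\sigma=\min\{1,\ s\sqrt{2k\log n}/\varrho\}.$$

**SLA$(y,n)$.** Start with $h=(i_0)$ and $\zeta=0$.

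1. If the current block is new, choose its internal actions uniformly at random until each of its internal pairs has been used $2kn$ times. The $t$-th *batch* is the 0–1 matrix recording the $t$-th outcome of each internal pair of the blocks visited so far.

2. For each $v\in\mathcal B_h$, take the next $2n$ unused batch indices and apply $\alpha_{h,v}$ to those batches. Form the statistic (2.4) from the resulting values, call it $\zeta_v$, and add $\zeta_vv$ to $\zeta$.

3. Draw an option from $\kappa_h(\cdot\,|(1-\sigma)\zeta)$.

4. If the option is an exit $e=(i,a)$, use uniformly random internal actions until $i$ is reached. Take action $a$, observe the next state $j$, replace $h$ by $(h,e,j)$, and return to step 1.

5. If the option is $*$, choose $\hat q\in D$ whose internal rows in the current block are nearest to the empirical frequencies of the first $n$ batches. From then on, use a deterministic stationary policy optimal for $\hat q$ restricted to this block. If the block has no internal pairs, act arbitrarily.

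At most $k$ statistics are formed in a run, so the batches suffice. The private randomization does not involve $q$. Averaging it out conditionally on the history therefore gives a policy in the sense of Section 1.

Below, $C$ denotes constants bounded by computable increasing functions of $N$, $\max_i|A(i)|$, $1/p$, $1/\varrho$, $K$ and $L$. They do not depend on the plan.

**Lemma 3.1.** *If the continuous plan $y$ attains $b$, then the policy $\pi$ given by SLA$(y,n)$ satisfies*
$$\psi_T(q|\pi)\ge b(q)-C\Big(\frac nT+\sqrt{\frac{\log n}n}\Big)\qquad(q\in D,\ T\ge1).\tag{3.1}$$

*Proof.* Since $b\le1$, the case $\sigma=1$ is covered by enlarging $C$. Assume $\sigma<1$ and fix $q$.

*Comparison with Gaussian observations.* Attach to each pair an infinite sequence of independent successors drawn from $q$, and let the $t$-th use of the pair produce the $t$-th term. Consider the record of nodes, options and statistics $\zeta_v$.

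Before the $l$-th statistic is formed, this record is a function of the first $2(l-1)n$ batches, the sequences attached to exits, and private random variables. It does not depend on the routes taken inside blocks. It is therefore independent of the next $2n$ batches.

Each batch has mean $q|_h$. By Lemma 2.4, the conditional law of the next statistic $\zeta_v$ is within $C_0/\sqrt n$ of $\mathcal N(\langle v,q-c\rangle,s^2)$. Successive coupling shows that the law of the record is within $kC_0/\sqrt n$ of that of an *ideal record*, in which all these laws are exactly normal.

*The payoff of the ideal record.* For $q'\in c+V$, let $\bar y(q')\in Y$ describe the strategy that uses $\kappa_h(\cdot|P_h(q'-c))$ at $h$. Then $\bar y=y$ on $D$. Let $W$ be a standard normal vector in $V$, and put
$$q'=c+(1-\sigma)(q-c+sW).$$
Along the path to a fixed node $h$, the bases used in step 2 together form an orthonormal basis of $V_h$. The coordinates of $q-c+sW$ in this basis are independent and have exactly the ideal normal laws. Hence the ideal record stops at $h$ with probability $p_h(q)E\bar y_{h,*}(q')$. Its expected terminal payoff is $EU(\bar y(q'),q)$.

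Except with probability $2k/n$, we have $|W|\le\sqrt{2k\log n}$. On this event,
$$q'=(1-\sigma)q+\sigma\Big(c+\frac{(1-\sigma)s}{\sigma}W\Big)\in(1-\sigma)q+\sigma D\subset D.$$
Then (2.3) gives $U(\bar y(q'),q)\ge b(q)-(6B+2L)\sigma$. Off this event we use $U\ge0$. Thus the node $H$ at which the actual algorithm stops satisfies
$$Eg_H(q)\ge b(q)-C\sqrt{\log n/n}.\tag{3.2}$$

*The reward actually earned.* Let $\theta$ be the time at which step 5 begins. Under uniformly random internal actions, the expected wait for a given state or internal pair of the block is at most $N(\max_i|A(i)|/p)^N$. With (2.1), this gives $E\theta\le Cn$.

Let $G$ be the average reward under $q$, from $X_\theta$, of the stationary policy chosen in step 5. Put $G=0$ if the block has no internal pairs. By Lemma 2.1, $g_H(q)-G$ is at most $8B$ times the error of the empirical rows in that block. Bound this error by the sum of the errors over all blocks, computed from the first $n$ terms of the attached sequences. This yields $EG\ge Eg_H(q)-C/\sqrt n$.

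Finally, Lemma 2.1 applied at time $\theta$ gives
$$T\psi_T(q|\pi)\ge T\,EG-E\theta-2B.$$
Together with (3.2), this proves (3.1). ∎

We can now prove the main result. For $b=\psi$, statement (ii) is the existence of an asymptotic sequence of nearly optimal adaptive policies in the sense of [8], from the state $i_0$.

**Theorem 3.1.** *Let $D$ satisfy (∗) and let $b$ be Lipschitz. The following are equivalent.*

(i) *For every finite $F\subset D$ and $\varepsilon>0$, some policy satisfies $\psi(q|\pi)\ge b(q)-\varepsilon$ for all $q\in F$.*

(ii) *There are policies $\pi^n$ with $\liminf_n\psi(q|\pi^n)\ge b(q)$ for all $q\in D$.*

(iii) *For every $n\ge2$ there is a policy satisfying (3.1) for all $q\in D$ and all $T$.*

*Proof.* Letting $T\to\infty$ shows that (iii) implies (ii), and (ii) clearly implies (i).

Assume (i). Given $F$ and $\varepsilon$, take the corresponding policy and apply Lemma 2.2 with $T$ large. The resulting plan has payoff at least $b-2\varepsilon$ on $F$. By Lemma 2.3, some continuous plan attains $b-1/n$. Lemma 3.1 now gives (iii). ∎

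**Corollary 3.1.** *Let $D$ satisfy (∗) and let $b$ be Lipschitz. For $T\ge2$ and $0<\tau\le1/2$,*
$$-\frac CT\le\ell_T(b)-\ell(b)\le C\Big(\frac{\log T}T\Big)^{1/3},\qquad-C\tau\le\ell^\tau(b)-\ell(b)\le C\Big(\tau\log\frac1\tau\Big)^{1/3}.$$

*Proof.* The target $b-\ell(b)$ satisfies (i). Apply (iii) with $n=\lceil T^{2/3}(\log T)^{1/3}\rceil$ to get the first upper bound. For the second, average (3.1) with the weights in (1.1), and choose $n$ in the same way with $1/\tau$ in place of $T$.

Conversely, suppose $\psi_T(\cdot|\pi)\ge b-a$ on $D$. Lemma 2.2 gives a continuous plan attaining $b-a-3B^2/T$. By Lemma 3.1, $\ell(b)\le a+3B^2/T$. In the discounted case, average the plans of Lemma 2.2 with the weights $w_T$. The result is a continuous plan attaining $\psi^\tau(\cdot|\pi)-3B^2\tau$, and the same argument applies. ∎

**Corollary 3.2.** *There is an algorithm which, given rational rewards, a rational polytope $D$ satisfying (∗), and a rational $\varepsilon>0$, computes $\ell(0)$ and $\ell(\psi)$ within $\varepsilon$.*

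*Proof.* Admissible values of $p$, $\varrho$ and $K$ can be computed from the polytope, and $L=2B$ serves for both targets. Corollary 3.1 thus gives a computable $T$ with $|\ell_T(b)-\ell(b)|\le\varepsilon/2$.

The function $\psi_T(q|\pi)$ is a polynomial in $q$ and finitely many action probabilities. The function $\psi(q)$ is semialgebraic, because the average reward of each stationary policy is the unique $g$ for which $g=Pg$, $g+u=r+Pu$ is solvable. Hence $\ell_T(b)$ can be computed within $\varepsilon/2$ by the decision procedure for the first-order theory of the reals [17]. ∎

The same procedure finds a nearly minimax $T$-stage policy. Lemma 2.2 turns it into an explicit polynomial plan, and SLA turns that plan into a nearly minimax policy for the long-run criterion. Banach's theorem is not needed for this construction. We make no claim of computational efficiency.

## 4 Two polytopes, or an unknown pattern

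We now show that convexity and the common pattern cannot be removed from Corollary 3.2. The auxiliary notation of Sections 2 and 3 is no longer in force.

A *tile set* is a nonempty finite set $\mathcal T$ with relations $R_2,R_3\subset\mathcal T^2$. It *tiles* if some map $\mathbb Z^2\to\mathcal T$ has all horizontally consecutive pairs in $R_2$ and all vertically consecutive pairs in $R_3$. Berger [3] proved that this property is undecidable. It is equivalent to the existence of a sequence $(t_n)_{n\ge1}$ in $\mathcal T$ with
$$(t_n,t_{2n})\in R_2,\qquad(t_n,t_{3n})\in R_3\qquad(n\ge1).\tag{4.1}$$
Indeed, writing $n=2^i3^jn'$ with $n'$ prime to 6 splits the positive integers into quadrants. By compactness, a quadrant can be tiled exactly when the plane can. Let $R_1$ be equality on $\mathcal T$.

Choose $d\ge2$ and a surjection $\phi:\{\pm1\}^d\to\mathcal T$ with $\phi(-v)=\phi(v)$. Put
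$$\lambda=\frac1{1000d},\quad\Lambda=\operatorname{diag}(\lambda,\lambda^2,\lambda^3),\quad\mathbf 1=(1,1,1),\quad\mathbb B=[-\tfrac1{20},\tfrac1{20}]^3.$$
Encode a sign sequence $(a_n)_{n\ge1}$ by the point $\sum_na_n\Lambda^n\mathbf 1$. Let $\mathcal C$ be the set of these points, and let $\rho$ be the law of the code of independent fair signs.

For $x\in\mathbb R^3$, write $[x]_k$ for its $k$-th coordinate. Let $\epsilon_1(x)$ be the sign of $[x]_1$, taken as $+1$ at zero, and define
$$\Gamma x=\Lambda^{-1}x-\epsilon_1(x)\mathbf 1,\qquad\epsilon_n(x)=\epsilon_1(\Gamma^{n-1}x),\qquad\nu(x)=\inf\{n\ge0:\Gamma^nx\notin\mathbb B\}.$$
On $\mathcal C$ the map $\Gamma$ shifts the signs. In general $x=\sum_{t\le n}\epsilon_t(x)\Lambda^t\mathbf 1+\Lambda^n\Gamma^nx$. It follows that $x\in\mathcal C$ if and only if $\nu(x)=\infty$.

**Lemma 4.1.** *Let $c_j$ be finitely many integers and let $x_j\in\mathbb R^3$.*

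(i) *Suppose $\sum|c_j|\le14$, $\sum c_jx_j=0$ and all $\nu(x_j)>n$. Then $\sum c_j\epsilon_t(x_j)=0$ for $1\le t\le n$, and $\sum c_j\Gamma^nx_j=0$.*

(ii) *Suppose $\sum|c_j|\le13$, $\sum c_j$ is odd, and $x=\sum c_jx_j$. If $1\le\nu(x)=n<\infty$ and all $\nu(x_j)>n+1$, then $\epsilon_n(x)\sum c_j\epsilon_n(x_j)\ge3$.*

*Proof.* (i) For $n\ge1$ we have $\sum c_j\epsilon_1(x_j)\mathbf 1=-\sum c_j\Gamma x_j$. The left side is integral, and the coordinates of the right side have absolute value at most $14/20$. So both vanish, and we may iterate.

(ii) Put $\alpha=\sum c_j\epsilon_n(x_j)$, an odd integer. By (i),
$$\Lambda^{-1}\Gamma^{n-1}x=\alpha\mathbf 1+\sum c_j\Gamma^nx_j.$$
Since $\Gamma^{n+1}x_j\in\mathbb B$, the coordinates of $\Gamma^nx_j$ are at most $2\lambda$ in absolute value. The last sum therefore lies in $\mathbb B$, and $\epsilon_n(x)$ is the sign of $\alpha$. If $|\alpha|=1$, then $\Gamma^nx\in\mathbb B$, contrary to $\nu(x)=n$. ∎

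Let $\mathcal F$ be the set of functions $F:\{\pm1\}^8\to\{\pm1\}$ with mean zero under the uniform measure. Write $F\perp G$ if $E(FG)=0$. For members of $\mathcal F$ this means independence. A family $(x_F)_{F\in\mathcal F}$ in $\mathbb B$ is *linear* if $\sum c_Fx_F=0$ whenever $\sum c_FF=0$.

**Lemma 4.2.** *If $(x_F)$ is linear and $n=\min_F\nu(x_F)$ is finite, then there are $F\perp G$ with $\nu(x_F),\nu(x_G)\in\{n,n+1\}$.*

*Proof.* Suppose not, and let $a\in\mathcal F$ attain the minimum. Then $\nu(x_H)>n+1$ for every $H\perp a$.

Write $\langle H\rangle=\epsilon_n(x_a)\epsilon_n(x_H)$. Complete $a$ to eight independent fair signs $a,h_1,\dots,h_7$ on $\{\pm1\}^8$. By Lemma 4.1(i), $\langle-h_j\rangle=-\langle h_j\rangle$, so we may assume $\langle h_j\rangle=1$ for all $j$.

The majority of three signs satisfies $2\operatorname{maj}(u,v,w)=u+v+w-uvw$. Put
$$F=\operatorname{maj}(a,h_1,h_2),\quad g=\operatorname{maj}(-h_1,h_3,h_4),\quad g'=\operatorname{maj}(a,h_5,h_6),\quad G=\operatorname{maj}(g,g',h_7).$$
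Then $E(Ga)=1/4$, $E(Gh_1)=-1/4$, and $G$ does not involve $h_2$. Hence $F\perp G$.

We have $g\perp a$ and $2g=-h_1+h_3+h_4+h_1h_3h_4$. Lemma 4.1(i) gives $2\langle g\rangle\ge0$, so $\langle g\rangle=1$. Now consider the identities
$$a=2F-h_1-h_2+ah_1h_2,$$
$$a=4G-2g-2h_7+2gg'h_7-h_5-h_6+ah_5h_6.$$
Apart from $F$ and $G$, all functions on the right are orthogonal to $a$.

If $\nu(x_F)>n+1$, Lemma 4.1(ii) gives $3\le2-1-1+1$. If $\nu(x_G)>n+1$, it gives $3\le4-2-2+2-1-1+1$. Both are false. So $F,G$ is a pair of the kind we excluded. ∎

For $k=1,2,3$, let
$$\Omega_k=\{(v,v')\in\{\pm1\}^{2d}:(\phi(v),\phi(v'))\notin R_k\}.$$
We define a rational polytope $Z$, containing the origin, with two groups of coordinates.

- The first group consists of $x_F,x_F'\in\mathbb B$ and $\beta_F\in[-1,1]$ for $F\in\mathcal F$. We require that $(x_F)$ is linear and that $x_F=\Lambda(\beta_F\mathbf 1+x_F')$.
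- The second group consists of the *tile variables* $w_i,\ w_i^{k,j},\ \tilde w_l^{k,\omega}\in\mathbb B$. Here $1\le i\le d$, $0\le j<k\le3$, $\omega\in\Omega_k$ and $1\le l\le2d-2$. We require
$$[w_i^{1,0}]_1=\sum_{j<k}\lambda^{-j}[w_i^{k,j}]_k,\qquad\sum_{i=1}^d(\omega_iw_i+\omega_{d+i}w_i^{k,0})=\sum_{l=1}^{2d-2}\tilde w_l^{k,\omega}.\tag{4.2}$$

A *test* is a pair $(L^0,L^1)$ of affine maps on $Z$ with a common codomain. Fix $F_0\in\mathcal F$ and use the following tests:

(a) $(z,z)$, where $z$ is the whole point of $Z$;

(b) $(\beta_F,1)$ and $(\beta_F,-1)$, for each $F$;

(c) $((x_F,x_G),(x_F',x_G))$, for each $F\perp G$;

(d) $(w,x_{F_0})$, for each tile variable $w$.

Number them $1,\dots,m$ and put $\gamma=1/(5m^2)$. For probability measures $\mu^0,\mu^1$ on $Z$, define
$$\Phi(\mu^0,\mu^1)=\sum_{l=1}^md_{TV}(L_l^0\mu^0,L_l^1\mu^1).$$
Here $L\mu$ is the image measure, and $d_{TV}$ is the largest difference of probabilities of a Borel set.

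**Lemma 4.3.** *If $\mathcal T$ tiles, the minimum of $\Phi$ is $|\mathcal F|$. Otherwise $\Phi>|\mathcal F|+\gamma$ for all $\mu^0,\mu^1$.*

*Proof.* The tests (b) contribute exactly $|\mathcal F|+\sum_F\mu^0(|\beta_F|\ne1)$. So $\Phi\ge|\mathcal F|$.

Suppose (4.1) has a solution. We construct a random point of $Z$. Let $x_F$ encode $(F(\xi_n))_n$, where the $\xi_n$ are independent and uniform on $\{\pm1\}^8$. Put $\beta_F=F(\xi_1)$ and $x_F'=\Gamma x_F$. Both sides of each test (c) have law $\rho\otimes\rho$.

Choose a vector in $\phi^{-1}(t_n)$ for each $n$, and multiply it by two fair signs to obtain $v_n$ and $v_n'$. All these signs are independent. Let $w_i$ encode $(v_{n,i})_n$, and let $w_i^{k,j}$ encode $(v'_{kn-j,i})_n$. The first equation in (4.2) holds.

For $\omega\in\Omega_k$ we have $(v_n,v'_{kn})\ne\pm\omega$. The inner product of these two vectors is thus a sum of $2d-2$ signs. Choose these signs as odd functions of $(v_n,v'_{kn})$, and encode them by the $\tilde w_l^{k,\omega}$. The second equation in (4.2) holds.

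For fixed $k$, the pairs $(v_n,v'_{kn})$ are independent and symmetric. So every tile variable has law $\rho$. Taking $\mu^0=\mu^1$ to be the law of this point gives $\Phi=|\mathcal F|$.

Conversely, suppose $\Phi\le|\mathcal F|+\gamma$, and work under $\mu^0$. When $|\beta_F|=1$ we have $x_F'=\Gamma x_F$. By tests (a)–(c) and the triangle inequality, the laws of $(x_F,x_G)$ and $(\Gamma x_F,x_G)$ are within $\gamma$ for $F\perp G$. Compare their probabilities of the set
$$\{(x,x'):\nu(x),\nu(x')<\infty,\ \nu(x)-\nu(x')\ge j\}.$$
Since $\nu(\Gamma x_F)=\nu(x_F)-1$, we obtain, for every integer $j$,
$$\mu^0\big(\nu(x_G)<\infty,\ \nu(x_F)=\nu(x_G)+j\big)\le\gamma.$$
Lemma 4.2 now gives $\mu^0(x_{F_0}\notin\mathcal C)\le3m\gamma$. By tests (a) and (d), each tile variable lies outside $\mathcal C$ with probability at most $4m\gamma$. As $4m^2\gamma<1$, some point of $Z$ has all its tile variables in $\mathcal C$.

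At this point put $v_n=(\epsilon_n(w_i))_i$ and $v_n'=(\epsilon_n(w_i^{1,0}))_i$. An equation $\sum a_n\lambda^n=0$ with integers $|a_n|\le4d$ forces all $a_n=0$. So (4.2) holds digit by digit.

Its first equation says that $(\epsilon_n(w_i^{k,0}))_i=v'_{kn}$. Its second then excludes $(v_n,v'_{kn})=\omega$ for each $\omega\in\Omega_k$. Thus $(\phi(v_n),\phi(v'_{kn}))\in R_k$ for $k=1,2,3$, and $t_n=\phi(v_n)$ solves (4.1). ∎

**Theorem 4.1.** *The following hold even for rewards in $\{0,1\}$.*

(i) *No algorithm computes $\ell(0)$ or $\ell(\psi)$ to a prescribed accuracy for all unions of two rational polytopes with one common pattern.*

(ii) *The same is true for single rational polytopes whose pattern is allowed to vary.*

(iii) *For some union of two rational polytopes with one common pattern, and some constant target, statement (i) of Theorem 3.1 holds and statement (ii) fails.*

*Proof.* Compose both maps of each test with one injective rational affine map, so that their values are strictly positive probability vectors. This does not change $\Phi$.

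Build an MDP with parameter $(\eta,z^0,z^1)\in\{0,1\}\times Z\times Z$. From the initial state it moves to one of $2m$ states $(l,j)$, with $1\le l\le m$ and $j\in\{0,1\}$, chosen uniformly. The *label* of this state is $\iota=\eta+j \bmod 2$. Three actions are available there.

- The action *probe* moves to an auxiliary state drawn from $L_l^\iota z^\iota$, from which the process returns to $(l,j)$.
- The actions *guess 0* and *guess 1* lead to a goal with probability $3/4$ if the guess equals $\iota$, and with probability $1/4$ otherwise. The remaining probability leads to a trap.

The goal and the trap are absorbing. The reward is 1 at the goal and 0 elsewhere. The class $D$ is a union of two rational polytopes, one for each $\eta$. Its pattern is common, and $\psi\equiv3/4$.

For a nonempty compact $Z'\subset Z$, let $v(Z')$ be the best guaranteed average reward when $z^0,z^1\in Z'$. Let $\Phi^*(Z')$ be the infimum of $\Phi$ over measures on $Z'$. We claim that
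$$v(Z')=\frac12+\frac{\Phi^*(Z')}{4m}.\tag{4.3}$$

For the upper bound, draw $\eta$ uniformly and, independently, $z^\iota$ from $\mu^\iota$. Observations before a guess depend on the parameter only through $L_l^\iota z^\iota$. At $(l,j)$ a correct guess therefore has probability at most $(1+d_{TV}(L_l^0\mu^0,L_l^1\mu^1))/2$. So every policy has prior mean reward at most $1/2+\Phi(\mu^0,\mu^1)/(4m)$.

For the lower bound, note that $d_{TV}$ is the supremum of differences of integrals of continuous $[0,1]$-valued functions. The pairs of measures on $Z'$ form a compact convex set. Sion's minimax theorem [15] thus gives, for any $\varepsilon>0$, continuous $[0,1]$-valued functions $f_l$ on the simplices such that
$$\sum_l\big(f_l(L_l^0z^0)-f_l(L_l^1z^1)\big)\ge\Phi^*(Z')-\varepsilon\qquad(z^0,z^1\in Z').$$
At $(l,j)$, probe $n$ times and guess 0 with probability $f_l$ of the empirical distribution. As $n\to\infty$, the probability of a correct guess converges uniformly to a limit of at least $1/2+(\Phi^*(Z')-\varepsilon)/(2m)$. This proves (4.3).

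(i) We have $\ell(0)=-v(Z)$ and $\ell(\psi)=3/4-v(Z)$. By (4.3) and Lemma 4.3, computing either number within $\gamma/(10m)$ would decide whether $\mathcal T$ tiles.

(ii) Add a second trap with reward 0. Let the first trap move to the second with probability $\eta$, and let the second move to the goal with probability $1-\eta$. Otherwise each stays where it is. For $\eta\in\{0,1\}$ no payoff changes.

Now take the convex hull of this class. Each new member has $0<\eta<1$, and there every policy that eventually guesses earns average reward 1. The policies constructed above do so. Hence $\ell(0)$ and $\ell(\psi)$ are unchanged.

(iii) By [17], the existence of finitely supported $\mu^0,\mu^1$ with $\Phi\le|\mathcal F|+\gamma$ is semidecidable, since for each support size it is a first-order statement. By Lemma 4.3, it implies that $\mathcal T$ tiles. Failure to tile is also semidecidable, by searching for an untileable square.

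Berger's theorem therefore yields a tile set that tiles but has no such finitely supported measures. For this tile set put $b=1/2+(|\mathcal F|+\gamma)/(4m)$. By (4.3) for finite $Z'$, statement (i) of Theorem 3.1 holds. Under the prior built from the measures of Lemma 4.3, every policy has mean reward at most $b-\gamma/(4m)$. Fatou's lemma rules out statement (ii). ∎

## 5 An example

We finish by showing that the exponent $1/3$ cannot be improved. Consider the seven-state model in Table 5.1, with $i_0=1$ and parameters $(w,z)\in[-\frac14,\frac14]^2$. States 6 and 7 are absorbing, and the reward is 1 in state 6 and 0 elsewhere. This class satisfies (∗).

**Table 5.1: Transitions of the example**

| state | action | next states and probabilities |
|---|---|---|
| 1 | – | $2:\ \frac12;\quad4:\ \frac14+\frac w2;\quad5:\ \frac14-\frac w2$ |
| 2 | probe | $3:\ \frac12+w;\quad2:\ \frac12-w$ |
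| 2 | $\pm$ | $6:\ \frac12\pm\frac w2;\quad7:\ \frac12\mp\frac w2$ |
| 3 | – | $2:\ 1$ |
| 4 | – | $6:\ \frac12+z;\quad7:\ \frac12-z$ |
| 5 | – | $6:\ \frac12-z;\quad7:\ \frac12+z$ |

**Proposition 5.1.** *For this class and each of the targets $b=0$ and $b=\psi$,*
$$\ell_T(b)-\ell(b)\ge T^{-1/3}/32\quad(T\ge1),\qquad\ell^\tau(b)-\ell(b)\ge\tau^{1/3}/128\quad(0<\tau\le1/2).$$

*Proof.* We have $\psi(q)=\frac12+\frac{|w|}4+wz$, whose minimum is $\frac12$. Probing $n$ times and following the majority loses at most $|w|e^{-2nw^2}$, which tends to zero uniformly. Hence $\ell(\psi)=0$ and $\ell(0)=-\frac12$.

We use the usual two-point argument for exploration followed by commitment (cf. [10]). For $0<\delta\le\frac14$, let $q_\pm$ correspond to $(w,z)=(\pm\delta,\mp\frac14)$. Then $\psi(q_\pm)=\frac12$. Fix a policy and put $R_\pm=T/2-T\psi_T(q_\pm|\pi)$.

Let $P_\pm$ be the laws conditional on $X_1=2$. Let $\theta$ be the number of probes before time $T$, and let $G$ be the event that action $+$ is used before time $T$. Each probe loses one stage of reward, and the wrong action loses $\delta$ in the probability of reaching state 6. Therefore
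$$R_+\ge\tfrac14E_+\theta,\qquad R_+\ge\tfrac12T\delta\,P_+(G^c),\qquad R_-\ge\tfrac12T\delta\,P_-(G).$$

One probe has relative entropy at most $16\delta^2$. If $E_+\theta\le1/(32\delta^2)$, the chain rule and Pinsker's inequality give $P_+(G^c)+P_-(G)\ge\frac12$. So in all cases
$$R_++R_-\ge\min\{T\delta/4,\ 1/(128\delta^2)\}.\tag{5.1}$$
Taking $\delta=T^{-1/3}/4$ proves the first bound.

For the second, take $\delta=\tau^{1/3}/4$. For $T\ge1/\tau$, the right side of (5.1) is at least $\tau^{-2/3}/16$. Also $\sum_{T\ge1/\tau}\tau^2(1-\tau)^{T-1}\ge\tau/4$. By (1.1), the two discounted losses sum to at least $\tau^{1/3}/64$. ∎

We do not know whether the logarithmic factor in Corollary 3.1 is necessary.
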